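\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\newcommand{\tO}{\widetilde O}
\newcommand{\DD}{\mathrm D}

\title{Replicated Exploitation: Square-Root Local Regret from the Posterior Mean in Noisy Bayesian Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
STREGO, a trust-region method for noisy Bayesian optimization (BO), selects its local candidates by minimizing the posterior mean of a Gaussian process. Such greedy rules can stall at nonstationary points. We show that two changes repair the rule without an exploration bonus. Evaluations are replicated a growing number of times, and the posterior mean receives a random linear tilt, which may decay faster than every power of the budget. We work on a box of fixed dimension, with a fixed radial basis function kernel and Gaussian noise of known variance. For every objective in the Hilbert space of the kernel whose critical points are nondegenerate, the cumulative gap between the first $T$ evaluated values and some critical value is almost surely $\tO(\sqrt T)$. On the boundary, criticality is understood along the face. Adding polylogarithmically many evaluations chosen by integrated variance reduction makes that value the global minimum. For every objective with a Lipschitz gradient, a trust-region method built on the same step reaches an $\epsilon$-stationary point in $\tO(\epsilon^{-6})$ evaluations, provided that its iterates stay away from the boundary. It needs neither dense directions nor geometry control. An example shows that the regret bound fails if either change is dropped.
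\end{abstract}

\section{Introduction}

We study the blackbox problem
\begin{equation}
\min_{x\in\Omega} f(x),
\end{equation}
where $\Omega\subset\R^d$ is a compact box with nonempty interior. A call to the oracle at $x$ returns $f(x)+\tau\xi$, where $\tau>0$ is known and $\xi$ is a fresh standard normal variable. Bayesian optimization (BO) fits a Gaussian process (GP) to the past calls, and usually chooses the next point by weighing the posterior mean against a measure of uncertainty. Pure exploitation ignores the uncertainty and minimizes the mean. Diouane \textit{et~al.}~\cite{strego} use this rule in the local phase of STREGO, their extension of TREGO~\cite{trego} to noisy problems.

Greedy rules often do well in BO experiments~\cite{death}, but the theory is mostly negative. Jones~\cite{jones} showed by example that minimizing a surrogate may fail to approach even a local minimizer. With noise, the iterates may settle so quickly that the slope of $f$ at their limit is never identified. This is called incomplete learning in adaptive control and pricing~\cite{lai,denboer}. Slivkins \textit{et~al.}~\cite{slivkins} find it to be the common outcome for structured bandits with finitely many arms.

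Positive results obtain their information from another source. GP-UCB subtracts a multiple of the posterior standard deviation~\cite{srinivas,whitehouse}. Local BO spends batches of evaluations on reducing the variance of the gradient~\cite{muller,wu}. Other methods interleave random or space-filling points~\cite{kimsanz,kimhong}, and greedy contextual bandits rely on diverse contexts~\cite{bastani,kannan}. Two works on parametric models are closer to ours. Keskin and Zeevi~\cite{keskin} avoid incomplete learning of a scalar parameter by limiting the memory of the estimator. Abeille \textit{et~al.}~\cite{abeille} obtain square-root regret for linear bandits on curved action sets by perturbing the estimate, but their perturbation is as large as the posterior uncertainty.

Trust-region theory has the same gap. The analysis of STORM assumes that the model gradients are accurate with high enough probability~\cite{storm,blanchet}. The analysis in~\cite{strego} gives stationarity when the refining directions are dense, which is not established for the local phase of STREGO. For polynomial models, Fasano \textit{et~al.}~\cite{fasano} reported good results without any control of the sample geometry, and Scheinberg and Toint~\cite{scheinberg} showed that such methods can fail. This leads to our question. Can the minimization of a GP posterior mean learn the gradient of $f$ by itself, fast enough to give the regret of deliberate exploration?

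We show that it can, if evaluations are increasingly replicated and the mean receives a tiny random linear tilt. We prove three results. They hold in every fixed dimension, for the radial basis function (RBF) kernel used in~\cite{strego}, with fixed lengthscales.

First, let $f$ lie in the reproducing kernel Hilbert space and have nondegenerate critical points, where a boundary point is critical if the gradient along its face vanishes. Then, almost surely, there is a critical value $f_*$ such that the points $X_t$ of the successive calls satisfy
\[
\sum_{t\le T}|f(X_t)-f_*|=\tO(\sqrt T)
\]
(Theorem~\ref{thm:regret}). We call this sum the local regret. If polylogarithmically many calls are chosen by integrated variance reduction, the exploration criterion of STREGO, then $f_*=\min_\Omega f$. The order $\sqrt T$ is that of GP-UCB and of the known lower bounds~\cite{scarlett17,scarlett18}. Those lower bounds are worst-case or Bayesian, whereas our bound is asymptotic for each $f$.

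Second, let $f$ be any function with a Lipschitz gradient, so that the GP may be misspecified. We place the same step in the trust-region framework of~\cite{strego} and remove the density condition. Every interior limit of unsuccessful iterates is stationary. If the iterates stay away from the boundary, then $\tO(\epsilon^{-2})$ iterations and $\tO(\epsilon^{-6})$ calls give a gradient of norm at most $\epsilon$ (Theorem~\ref{thm:tr}).

Third, the regret bound needs both changes. On a single Gaussian well, the local regret can be linear with a fixed number of replications, and also without the tilt (Proposition~\ref{prop:fail}).

The proofs rest on a reversal of time. Seen from the \emph{updated} posterior, a greedy point is a critical point of a combination of the mean and the variance. While the gradient is uncertain, the update therefore expands volume in the space of posteriors, and there is not enough volume for this to last. Bounding multiplicities through polynomial approximation is an idea familiar from Yomdin~\cite{yomdin}, and escape from unstable states through noise is classical~\cite{pemantle}.

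Section~\ref{sec:prelim} collects facts on the posterior and on a single step. Section~\ref{sec:frame} gives the method and its regret analysis. Section~\ref{sec:tr} treats trust regions, Section~\ref{sec:fail} gives the counterexample and Section~\ref{sec:concl} discusses the limits of the results.

\section{Preliminaries: the GP posterior and exploitation steps}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for Hilbert and operator norms, and $\DD$ for derivatives. The constant $C$ may change from line to line. Up to Corollary~\ref{cor:block} it depends only on the kernel and on $\Omega$. Afterwards it may also depend on $f$, $\tau$ and the constants of the algorithm, except in exponents, where it depends only on $d$. The notation $\tO$ hides a power of the logarithm with such an exponent, and the bound holds from a possibly random point on.

\subsection{The GP posterior}

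Let $\mathsf k$ be a kernel with Hilbert space $\HH$ and feature map $\Phi(x)=\mathsf k(\cdot,x)$.

\begin{assumption}\label{ass:kernel}
The map $\Phi$ is $C^2$ near $\Omega$, with $\|\Phi(x)\|=1$ and $\DD\Phi(x)$ injective. For each $D\ge1$, some polynomial map $\varphi:\R^d\to\HH$ of degree at most $D$ satisfies $\|\Phi-\varphi\|_{C^2(\Omega)}\le Ce^{-D/C}$.
\end{assumption}

This assumption is in force throughout. The RBF kernel satisfies it for all lengthscales, since its feature map is entire and one can take Taylor polynomials.

A \emph{record} $(x,y,w)$ consists of a point $x$, the average $y$ of $m$ calls at $x$, and the \emph{precision} $w=m/\tau^2$. For a finite list of records, set
\[
\Lambda=I+\sum w\,\Phi(x)\otimes\Phi(x),\qquad \mu=\Lambda^{-1}\sum wy\,\Phi(x),\qquad \|h\|_\Lambda^2=\langle h,\Lambda h\rangle .
\]
The function $\mu\in\HH$ is the posterior mean for the prior $\mathcal{GP}(0,\mathsf k)$. The posterior variance of the value and the posterior covariance of the gradient are
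\[
\sigma^2(x)=\langle\Phi(x),\Lambda^{-1}\Phi(x)\rangle,\qquad \Sigma(x)=\DD\Phi(x)^*\Lambda^{-1}\DD\Phi(x).
\]
Adding a record $(x,y,w)$ with residual $r=y-\mu(x)$ gives
\begin{equation}\label{eq:update}
\Lambda_+=\Lambda+w\,\Phi(x)\otimes\Phi(x),\qquad \mu_+=\mu+wr\,\Lambda_+^{-1}\Phi(x).
\end{equation}
For every $h\in\HH$, we also have
\begin{equation}\label{eq:error}
\mu-h=\Lambda^{-1}\Big(\sum w\,(y-h(x))\,\Phi(x)-h\Big).
\end{equation}
The following facts are standard.

\begin{lemma}\label{lem:gp}
\begin{enumerate}[(a)]
\item If $\|\mu-h\|_\Lambda\le\beta$, then $\|\mu\|\le\|h\|+\beta$ and $|\mu(x)-h(x)|\le\beta\sigma(x)$. Moreover, $|Q\nabla(\mu-h)(x)|\le\beta\|Q\Sigma(x)Q\|^{1/2}$ for every symmetric matrix $Q$.
\item In~\eqref{eq:update}, $\det\Lambda_+=(1+w\sigma^2(x))\det\Lambda$ and $\Sigma\preceq(1+w\sigma^2(x))\Sigma_+$. Also $\sigma_+\le\sigma$ and $\sigma_+^2(x)\le1/w$.
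\item If the total precision is at most $M\ge3$, then $\log\det\Lambda\le C\log^{d+1}M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the Cauchy--Schwarz inequality and $\Lambda\succeq I$. Part (b) follows from the rank-one update formulas and $\Lambda\preceq\Lambda_+\preceq(1+w\sigma^2(x))\Lambda$. For (c), take $\varphi$ with error at most $1/M$ and degree $D\le C\log M$. Its coefficients span a space $U$ of dimension at most $(D+1)^d$. The compression of $\Lambda-I$ to $U^\perp$ has trace at most $1$. Fischer's inequality then gives $\log\det\Lambda\le(D+1)^d\log(1+M)+1$.
\end{proof}

\subsection{Exploitation steps}

Let $p_\rho$ be the uniform density on the Euclidean ball of radius $\rho$ around the origin.

\begin{definition}
An \emph{exploitation step} on a compact convex set $K\subseteq\Omega$, with tilt radius $\rho$, draws a fresh vector $\zeta\sim p_\rho$ and measurably selects
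\[
x\in\operatorname*{argmin}_{x'\in K}\ \mu(x')-\langle\zeta,x'\rangle .
\]
It then makes $m$ calls at $x$ and adds the record to the data.
\end{definition}

In the analysis, $K$ is either $\Omega$ or a closed Euclidean ball $\mathbb B(c,\delta)\subseteq\Omega$. Let $\Pi$ be the projection onto $K$. Call $z\in\R^d$ \emph{regular} if no coordinate of $z$ equals a bound of the box, or, for the ball, if $|z-c|\ne\delta$. Almost every $z$ is regular, and $P=\DD\Pi(z)$ is then explicit. For the box, $P$ is the projection onto the coordinates of $\Pi(z)$ that lie strictly between their bounds. Inside the ball, $P=I$. Outside it,
\begin{equation}\label{eq:P}
z=c+(\delta+t)n,\quad |n|=1,\quad t>0,\qquad P=\frac{\delta}{\delta+t}\,(I-nn^\top).
\end{equation}
In all cases, $0\preceq P\preceq I$ and $P(z-\Pi(z))=0$.

For a $C^2$ function $g$, Robinson's normal map~\cite{robinson} is
\[
G_g(z)=\nabla g(\Pi(z))+z-\Pi(z).
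\]
For a symmetric matrix $H$, write $[H]_z=P^{1/2}HP^{1/2}+I-P$. Since $\DD G_g=I+(\nabla^2g-I)P$, we have
\begin{equation}\label{eq:det}
\det\DD G_g(z)=\det\,[\nabla^2g(\Pi(z))]_z .
\end{equation}
We use the area formula~\cite{evans}: if $G:\R^d\to\R^d$ is Lipschitz and $p\ge0$, then, for Borel sets $Z$,
\[
\int_Z p(G(z))\,|\det\DD G(z)|\,dz=\int p(\zeta)\,\#\{z\in Z:G(z)=\zeta\}\,d\zeta .
\]

\begin{lemma}\label{lem:step}
\begin{enumerate}[(a)]
\item In an exploitation step, the point $z=x+\zeta-\nabla\mu(x)$ satisfies $\Pi(z)=x$ and $G_\mu(z)=\zeta$. Given the past, $z$ has a density bounded by $p_\rho(G_\mu)\,|\det\DD G_\mu|$. Almost surely, $z$ is regular and $[\nabla^2\mu(x)]_z\succ0$.
\item If $g$ is a polynomial of degree at most $2D$, with $D\ge1$, then for every $\rho>0$,
\[
\int p_\rho(G_g(z))\,|\det\DD G_g(z)|\,dz\le(6D)^d .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By first-order optimality, $\zeta-\nabla\mu(x)$ is normal to $K$ at $x$. This gives the two identities. Hence $\PP(z\in Z)\le\PP(\zeta\in G_\mu(Z))$, and the area formula gives the density bound. In particular, $z$ is almost surely regular with $\det\DD G_\mu(z)\neq0$.

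It remains to see that $[\nabla^2\mu(x)]_z\succeq0$. For the box and inside the ball, this is the second-order necessary condition on the free coordinates. In case~\eqref{eq:P}, the matrix fixes $n$, and on $n^\perp$ it is the compression of $(\delta\nabla^2\mu(x)+tI)/(\delta+t)$. That compression is positive semidefinite by the second-order condition on the sphere.

(b) By the area formula, it suffices to count the regular solutions of $G_g(z)=\zeta$ with nonsingular derivative. B\'ezout's theorem bounds the number of nondegenerate solutions of a square polynomial system by the product of the degrees~\cite{bcr}. For the box, $\Pi$ is affine on each of $3^d$ regions, and each region contains at most $(2D)^d$ solutions. The same bound $(2D)^d$ holds inside the ball. The solutions outside it correspond to nondegenerate solutions $(x,s)$ of
\[
\nabla g(x)+s(x-c)=\zeta,\qquad |x-c|^2=\delta^2,
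\]
of which there are at most $2(2D)^d$.
\end{proof}

\section{A replicated exploitation framework for noisy BO}\label{sec:frame}

This section describes the method and then proves the regret bound.

\subsection{The framework}

Like TREGO and STREGO, the method alternates between two phases. Here the global phase may be empty. A single GP is conditioned on all the data.

\begin{algo}[Replicated exploitation]\label{alg:main}
Choose a finite initial design and $\rho_0\in(0,1]$, and set $p=(d+3)^2$. In epoch $i=1,2,\dots$, perform the following steps.

\smallskip\noindent\textbf{Step 1 (optional global phase).} Make at most $i^p$ calls, at points chosen from the past in any way.

\smallskip\noindent\textbf{Step 2 (exploitation phase).} Make $i^p$ exploitation steps on $\Omega$ with tilt radius $\rho_i=\rho_02^{-i^2}$. At each selected point $x$, make
\[
m=\min\big\{2^i,\ \lceil\tau^2/\sigma^2(x)\rceil\big\}
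\]
calls. The step is \emph{full} if $m=2^i$ and \emph{shortened} otherwise.
\end{algo}

In Step 2 the variance plays no part in the choice of $x$. It only ends the replication once the variance at $x$ has been halved, a device also used by Calandriello \textit{et~al.}~\cite{calandriello}. The first $i$ epochs make $O(i^p2^i)$ calls, so the tilt decays faster than every power of the budget.

One possible global phase repeatedly calls the oracle at a maximizer of the integrated variance reduction
\begin{equation}\label{eq:ivr}
\mathrm{IVR}(x)=\int_\Omega(\sigma^2-\sigma_+^2)\,d\pi=\frac{1}{\sigma^2(x)+\tau^2}\int_\Omega\langle\Phi(x'),\Lambda^{-1}\Phi(x)\rangle^2\,d\pi(x').
\end{equation}
Here $\pi$ is the uniform law on $\Omega$, and $\sigma_+^2$ is the variance after one call at $x$.

The following identity explains the role of replication. For the update~\eqref{eq:update}, let $g=\mu_+-\frac{wr}{2}\sigma_+^2$. Differentiating at the new point $x$ gives
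\begin{equation}\label{eq:reverse}
\nabla g(x)=\nabla\mu(x),\qquad \nabla^2g(x)=\nabla^2\mu(x)-wr\,\Sigma_+(x).
\end{equation}
The greedy point thus satisfies the first-order condition of a mean--variance criterion built on the updated posterior. The residual is of order $w^{-1/2}$, so the weight $wr$ is of order $\sqrt w$. The two Hessians are therefore very different unless $\Sigma_+(x)$ is at most of order $w^{-1/2}$.

\subsection{Convergence analysis}

We begin with a \emph{block} of $J$ exploitation steps that share the same $K$, precision $w$ and radius $\rho$. We condition on everything before the block. Fix $M$ and $B$ such that
\begin{equation}\label{eq:range}
1\le B\le M,\qquad 1/M\le\rho\le1,\qquad w\ge1,\qquad \text{total precision after the block}\le M.
\end{equation}
Let $x_j,z_j,P_j,r_j$ be the quantities of step $j$, and let $\mu_j,\Lambda_j,\sigma_j,\Sigma_j$ describe the posterior after it. Write $H_j=\nabla^2\mu_{j-1}(x_j)$. All of these are functions of the \emph{path} $(z_l,r_l)_{l\le j}$. For $\kappa>0$, let $E$ be the event that, for every $j\le J$,
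\begin{equation}\label{eq:E}
\|\mu_{j-1}\|\le B,\qquad \sqrt w\,|r_j|\le B,\qquad \sqrt w\,\big\|P_j^{1/2}\Sigma_j(x_j)P_j^{1/2}\big\|\ge\kappa .
\end{equation}
On $E$, the gradient stays uncertain throughout the block. Guided by~\eqref{eq:reverse}, we set
\[
W_j=\frac{\big|\det\,[H_j-wr_j\Sigma_j(x_j)]_{z_j}\big|}{\big|\det\,[H_j]_{z_j}\big|},\qquad W=\prod_{j=1}^JW_j .
\]
The first lemma shows that $W$ tends to be large on $E$.

\begin{lemma}\label{lem:forward}
One has $\big(\E[\one_EW^{-1/(2d)}]\big)^{2d}\le(CB^{2d}/\kappa)^J$.
\end{lemma}

\begin{proof}
Condition on the past and on $z_j$, and suppose that the first and third inequalities of~\eqref{eq:E} hold. Neither involves $r_j$. The variable $\omega=\sqrt w\,r_j$ is normal with variance $1$, so its density is at most $1$.

By Lemma~\ref{lem:step}, $0\prec[H_j]_{z_j}\preceq CB\,I$. Hence $W_j=\prod_{l=1}^d|1-\lambda_l\omega|$, where the $\lambda_l\ge0$ are the eigenvalues of
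\[
\sqrt w\,[H_j]_{z_j}^{-1/2}\,P_j^{1/2}\Sigma_j(x_j)P_j^{1/2}\,[H_j]_{z_j}^{-1/2},
\]
and $\max_l\lambda_l\ge\kappa/(CB)$. For every $\lambda\ge0$,
\[
\int_{-B}^B|1-\lambda\omega|^{-1/2}\,d\omega\le6B\min\{1,(\lambda B)^{-1/2}\}.
\]
Indeed, the integrand is at most $\sqrt2$ when $\lambda B\le\frac12$, and the integral never exceeds $4\sqrt{B/\lambda}$. By H\"older's inequality for $d$ factors, the conditional expectation of $\one_{\{|\omega|\le B\}}W_j^{-1/(2d)}$ is at most $6B(C/\kappa)^{1/(2d)}$. Apply this for $j=J,\dots,1$.
\end{proof}

The second lemma bounds $W$ from above, independently of $\kappa$.

\begin{lemma}\label{lem:backward}
If $M\ge C$, then $\E[\one_EW]\le\exp(C\log^{2d+1}M)\,\big(CB^{d+1}\log^dM\big)^J$.
\end{lemma}

\begin{proof}
Given the past and $z_j$, the density of $r_j$ is at most $\sqrt w$. By~\eqref{eq:det}, the determinant in the density bound of Lemma~\ref{lem:step}(a) cancels the denominator of $W_j$. Viewing $E$ as a set of paths, we obtain
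\begin{equation}\label{eq:pathint}
\E[\one_EW]\le\int_E\ \prod_{j=1}^J\sqrt w\;p_\rho\big(G_{\mu_{j-1}}(z_j)\big)\,\big|\det\,[H_j-wr_j\Sigma_j(x_j)]_{z_j}\big|\,dz_j\,dr_j .
\end{equation}
The integrand vanishes unless $|z_j|\le CB$ for all $j$. We compare it with the corresponding expression for a polynomial model, and then integrate backward from the final state.

\emph{A polynomial model.} Put $\varepsilon=M^{-3d-2}$. Take $\varphi$ from Assumption~\ref{ass:kernel} with error at most $\varepsilon$ and degree at most $D\le C\log M$. Let $U$ be the span of its coefficients and $\Pi_U$ the orthogonal projection onto $U$. A \emph{state} is a pair $S=(\theta,A)$, where $\theta\in U$ and $A$ is a symmetric operator on $U$. The states form a vector space of dimension $N\le2(D+1)^{2d}$. We give it Lebesgue measure and the norm $\max\{\|\theta\|,\|A\|\}$.

Given a path and a state $S_0$, put $x_j=\Pi(z_j)$ and define
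\begin{equation}\label{eq:shadow}
A_j=A_{j-1}+w\,\varphi(x_j)\otimes\varphi(x_j),\qquad \theta_j=\theta_{j-1}+wr_j\,A_j^{-1}\varphi(x_j),
\end{equation}
with the convention $A^{-1}=0$ for singular $A$. For a fixed path, the map $S_{j-1}\mapsto S_j$ translates $A$ and then translates $\theta$ by a function of $A$. It is therefore a measure-preserving bijection.

For a state $S$ and $r\in\R$, consider the polynomial
\[
g_{S,r}(x)=\langle\theta,\varphi(x)\rangle-\tfrac{wr}{2}\,\langle\varphi(x),A^{-1}\varphi(x)\rangle ,
\]
of degree at most $2D$. Let $G_{S,r}$ be its normal map. As in~\eqref{eq:reverse}, at the point $x_j$ we have
\begin{equation}\label{eq:shadowrev}
\nabla g_{S_j,r_j}=\DD\varphi^*\theta_{j-1},\qquad \nabla^2g_{S_j,r_j}=\langle\theta_{j-1},\DD^2\varphi\rangle-wr_j\,\DD\varphi^*A_j^{-1}\DD\varphi .
\end{equation}

\emph{Comparison.} Let $S^\circ=\big(\Pi_U\mu_0,\ I+\sum w'\varphi(x')\otimes\varphi(x')\big)$, where the sum runs over the records $(x',y',w')$ that precede the block. Fix a path in $E$ and a state with $\|S_0-S^\circ\|\le\varepsilon$. The recursions~\eqref{eq:update} and~\eqref{eq:shadow} use the same points and residuals, so their differences only add up.

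In detail, extend $A_j$ by the identity on $U^\perp$. Then $A_j\succeq I/2$ and $\|A_j-\Lambda_j\|\le4M\varepsilon$, whence $\|A_j^{-1}-\Lambda_j^{-1}\|\le8M\varepsilon$. By~\eqref{eq:range} and~\eqref{eq:E}, $\sum_jw|r_j|\le J\sqrt w\,B\le M^2$. It follows that
\[
\|\theta_j-\Pi_U\mu_j\|\le CM^3\varepsilon,\qquad \|S_J\|\le M^3 .
\]
The map $\varphi$ and its derivatives take values in $U$. Hence the two expressions in~\eqref{eq:shadowrev} are within $CM^3\varepsilon$ of $\nabla\mu_{j-1}(x_j)$ and of $H_j-wr_j\Sigma_j(x_j)$, respectively. The latter matrix has norm at most $CM^2$. For $M\ge C$, we deduce that
\begin{align*}
\big|G_{S_j,r_j}(z_j)-G_{\mu_{j-1}}(z_j)\big|&\le CM^3\varepsilon\le\rho,\\
\big|\det\DD G_{S_j,r_j}(z_j)-\det\,[H_j-wr_j\Sigma_j(x_j)]_{z_j}\big|&\le CM^{2d+1}\varepsilon\le\rho^d .
\end{align*}
The $j$th factor of~\eqref{eq:pathint} is thus at most $\psi(S_j,z_j,r_j)$, where
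\[
\psi(S,z,r)=2^d\sqrt w\;p_{2\rho}\big(G_{S,r}(z)\big)\,\big(|\det\DD G_{S,r}(z)|+\rho^d\big)\,\one_{\{|z|\le CB,\ \sqrt w|r|\le B\}} .
\]
By Lemma~\ref{lem:step}(b) and the bound $\rho^dp_{2\rho}\le C$, every state $S$ satisfies
\begin{equation}\label{eq:Q}
\iint\psi(S,z,r)\,dz\,dr\le2^{d+1}B\,\big((6D)^d+CB^d\big)\le CB^{d+1}\log^dM=:Q .
\end{equation}

\emph{Time reversal.} The comparison holds for every $S_0$ in a ball of radius $\varepsilon$, so we may integrate over that ball. Let $v_N$ be the volume of the unit ball of states. For each path, change variables from $S_0$ to $S_J$. This gives
\[
v_N\varepsilon^N\,\E[\one_EW]\le\int_{\|S_J\|\le M^3}\ \int\prod_{j=1}^J\psi(S_j,z_j,r_j)\,dz_j\,dr_j\ dS_J .
\]
In the new variables, $S_j$ depends only on $S_J$ and on $(z_l,r_l)_{l>j}$. The pair $(z_1,r_1)$ therefore appears only in the first factor, and~\eqref{eq:Q} bounds its integral by $Q$. The same then holds for $(z_2,r_2)$, and so on. The right side is at most $v_NM^{3N}Q^J$. Finally, $(M^3/\varepsilon)^N\le\exp(C\log^{2d+1}M)$.
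\end{proof}

Together, the two lemmas show that the gradient cannot remain uncertain for long. The constants do not depend on $f$.

\begin{theorem}\label{thm:block}
There is a constant $C_1$, depending only on the kernel and on $\Omega$, with the following property. Suppose that $K$ is $\Omega$ or a ball in $\Omega$, that~\eqref{eq:range} holds with $M\ge C_1$, and that
\[
J=\lceil C_1\log^{2d+1}M\rceil,\qquad \kappa=C_1B^{3d+1}\log^dM .
\]
Then $\PP(E)\le1/M$.
\end{theorem}

\begin{proof}
Almost surely $0<W<\infty$. By H\"older's inequality and Lemmas~\ref{lem:forward} and~\ref{lem:backward},
\[
\PP(E)^{2d+1}\le\E[\one_EW]\,\big(\E[\one_EW^{-1/(2d)}]\big)^{2d}\le e^{C\log^{2d+1}M}\Big(\frac{CB^{3d+1}\log^dM}{\kappa}\Big)^J .
\]
For $C_1$ large, the last factor is at most $e^{-J}$, and the whole bound is at most $M^{-2d-1}$.
\end{proof}

We now pass from the variance to the gradient itself. Let $h\in\HH$ and $\beta\ge\max\{1,\|h\|\}$. Call step $j$ \emph{calibrated} if
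\begin{equation}\label{eq:calib}
\|\mu_{j-1}-h\|_{\Lambda_{j-1}}\le\beta,\qquad \sqrt w\,|y_j-h(x_j)|\le\beta,\qquad w\,\sigma_{j-1}^2(x_j)\le2 .
\end{equation}

\begin{corollary}\label{cor:block}
In the setting of Theorem~\ref{thm:block} with $B=3\beta$, the following holds with probability at least $1-1/M$. If all steps of the block are calibrated, then one of them satisfies
\[
\big|P_j^{1/2}\nabla h(x_j)\big|\le\rho+\beta\sqrt{3\kappa}\;w^{-1/4}.
\]
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:gp}(a), a calibrated step satisfies the first two inequalities of~\eqref{eq:E}. Outside $E$, the third one therefore fails for some $j$. By Lemma~\ref{lem:gp}(b), $\Sigma_{j-1}\preceq3\Sigma_j$. Lemma~\ref{lem:gp}(a) then bounds $|P_j^{1/2}\nabla(\mu_{j-1}-h)(x_j)|$ by $\beta\sqrt{3\kappa}\,w^{-1/4}$. Since $P_j(z_j-x_j)=0$, we also have $|P_j^{1/2}\nabla\mu_{j-1}(x_j)|=|P_j^{1/2}\zeta_j|\le\rho$.
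\end{proof}

We return to Algorithm~\ref{alg:main}. Let $\nabla^\circ f(x)$ collect the partial derivatives of $f$ in the coordinates of $x$ that lie strictly between their bounds. In the interior of $\Omega$, it is the gradient.

\begin{proposition}\label{prop:epoch}
Let $f\in\HH$ and $\beta_i=i^{d+1}$. Almost surely, for all large $i$, the bound $\|\mu-f\|_\Lambda\le\beta_i$ holds throughout epoch $i$, and the epoch contains a full step at a point $u_i$ with
\[
|\nabla^\circ f(u_i)|\le i^C2^{-i/4}.
\]
\end{proposition}

\begin{proof}
For large $i$, the total precision after epoch $i$ is at most $e^i$. Thus $\log\det\Lambda\le Ci^{d+1}$ by Lemma~\ref{lem:gp}(c). Let $X_t$ and $\xi_t$ be the point and the noise of call $t$. The self-normalized inequality in Hilbert space (\cite{abbasi}; \cite[Theorem~1]{whitehouse}) states that, for any $\eta\in(0,1)$, with probability at least $1-\eta$ and at all times,
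\[
\Big\|\Lambda^{-1/2}\sum_t\xi_t\,\Phi(X_t)/\tau\Big\|^2\le\log\det\Lambda+2\log(1/\eta).
\]
With~\eqref{eq:error} and $\eta\to0$, this proves the first claim. At each step, $\sqrt w\,(y-f(x))$ is standard normal. By the Borel--Cantelli lemma, it is at most $\beta_i$ in absolute value at all steps of all late epochs.

A full step has $2\le m<\tau^2/\sigma^2(x)+1$, so $w\sigma^2(x)\le2$. In late epochs, full steps are therefore calibrated for $h=f$ and $\beta=\beta_i$. A shortened step has $w\sigma^2(x)\ge1$ and at least doubles $\det\Lambda$. Hence epoch $i$ contains at most $Ci^{d+1}$ shortened steps.

Take $M=1/\rho_i$, so that $J\le Ci^{4d+2}$ and~\eqref{eq:range} holds for large $i$. The exploitation phase contains $\lfloor i^p/J\rfloor$ disjoint blocks. Since $p>5d+3$, one of them consists of full steps.

For each block, apply Corollary~\ref{cor:block} to an auxiliary process that starts from the same data and uses the same tilts and standardized noises, but always takes $m=2^i$. This process agrees with the algorithm whenever the block consists of full steps. The exceptional probabilities sum to at most $\sum_ii^p\rho_i<\infty$. Another use of the Borel--Cantelli lemma gives the points $u_i$.
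\end{proof}

Call $x\in\Omega$ \emph{critical} if $\nabla^\circ f(x)=0$, and call $f(x)$ a critical value in that case. We say that $f$ is \emph{nondegenerate} if its restriction to each closed face of $\Omega$, including $\Omega$ itself, has a nonsingular Hessian wherever the gradient of this restriction vanishes.

\begin{lemma}\label{lem:loj}
Let $f$ be $C^2$ near $\Omega$. Suppose that $f$ is nondegenerate and $b=2$, or that $f$ is real analytic near $\Omega$ and $b=1$. Then there is a finite set $\mathcal V$ of critical values with
\[
\operatorname{dist}(f(x),\mathcal V)\le C\,|\nabla^\circ f(x)|^b\qquad\text{for all }x\in\Omega .
\]
\end{lemma}

\begin{proof}
Fix a closed face $F$, and let $\nabla_F$ be the gradient along it. Each zero $c\in F$ of $\nabla_Ff$ is critical. It has a neighborhood in $F$ on which $|f(x)-f(c)|\le C|\nabla_Ff(x)|^b$. For $b=2$ this follows from Taylor's formula. For $b=1$ it follows from the \L ojasiewicz inequality~\cite{loj}, which states that $|f(x)-f(c)|^{\vartheta}\le C|\nabla_Ff(x)|$ near $c$ for some $\vartheta<1$. Finitely many of these neighborhoods cover the zeros, and we put their values $f(c)$ in $\mathcal V$. On the rest of $F$, the norm $|\nabla_Ff|$ is bounded away from zero. Each $x$ lies in the relative interior of one face, where $\nabla^\circ f=\nabla_Ff$.
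\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:regret}
Let Assumption~\ref{ass:kernel} hold, and let $f\in\HH$ be nondegenerate. Run Algorithm~\ref{alg:main} with any global phase, possibly empty. Almost surely, there is a critical value $f_*$ such that
\[
\sum_{t=1}^T|f(X_t)-f_*|=\tO(\sqrt T).
\]
The global phases account for $O(\log^{p+1}T)$ of these calls. Moreover:
\begin{enumerate}[(a)]
\item If the global phase of epoch $i$ makes $i^p$ calls at a fixed starting point $x_0$, then $f_*\le f(x_0)$.
\item If it makes $i^p$ calls at successive maximizers of $\mathrm{IVR}$, then $f_*=\min_\Omega f$.
\end{enumerate}
For the RBF kernel, the same statements hold for every $f\in\HH$, degenerate or not, with the bound $\tO(T^{3/4})$.
\end{theorem}

\begin{proof}
For the RBF kernel, all elements of $\HH$ are analytic. In either case Lemma~\ref{lem:loj} applies, and we prove the bound $\tO(T^{1-b/4})$. We work on the event of Proposition~\ref{prop:epoch}, with $i$ large.

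Consider a step of epoch $i$ that makes $m$ calls at $x$. Let $\sigma$ be the standard deviation just before it. Since $x$ minimizes the tilted mean, Lemma~\ref{lem:gp}(a) gives
\begin{equation}\label{eq:greedy}
f(x)\le f(u)+\beta_i\big(\sigma(x)+\sigma(u)\big)+C\rho_i\qquad\text{for all }u\in\Omega .
\end{equation}
The choice of $m$ gives $\sigma^2(x)\le(\tau^2+1)/m$. This bound persists at all later times.

Choose $v_i\in\mathcal V$ with $|f(u_i)-v_i|\le i^C2^{-bi/4}$. Applying~\eqref{eq:greedy} to the step at $u_{i+1}$ with $u=u_i$ gives $v_{i+1}\le v_i+o(1)$. Since $\mathcal V$ is finite, the sequence $(v_i)$ is eventually nonincreasing, and hence eventually equal to a constant $f_*$.

Now take any step of epoch $i$, with $m$ calls at $x$. Apply~\eqref{eq:greedy} to this step with $u=u_{i-1}$, and to the step at $u_{i+1}$ with $u=x$. The two inequalities give
\[
|f(x)-f_*|\le i^C\big(m^{-1/2}+2^{-bi/4}\big).
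\]
Since $m\le2^i$ and $b\le2$, the step contributes at most $i^C2^{(1-b/4)i}$ to the sum. The epoch has $i^p$ steps, and its global phase contributes at most $Ci^p$. The first $i$ epochs therefore contribute at most $i^C2^{(1-b/4)i}$. If call $T$ occurs in epoch $i$, then $T\ge2^{i-1}$, because epoch $i-1$ contains a full step. This proves the regret bound and the count of global calls.

By~\eqref{eq:greedy} at $x=u_i$, we have $f_*\le f(u)$ whenever $\beta_i\sigma(u)\to0$, with $\sigma$ taken after the global phase of epoch $i$. In case (a), $\sigma(x_0)\le\tau i^{-p/2}$, which suffices.

In case (b), we use $\|\Lambda^{-1}\Phi(x)\|\le\sigma(x)$ to get
\[
\langle\Phi(x'),\Lambda^{-1}\Phi(x)\rangle\ge\sigma^2(x)-C\sigma(x)\,|x-x'| .
\]
Restricting the integral in~\eqref{eq:ivr} to $|x-x'|\le\sigma(x)/(2C)$ gives $\mathrm{IVR}(x)\ge\sigma(x)^{d+4}/C$. The $i^p$ maximal values of $\mathrm{IVR}$ sum to at most $1$, and $\sigma$ only decreases. After the global phase, therefore, $\max_\Omega\sigma\le Ci^{-p/(d+4)}$. Since $p/(d+4)>d+2$, we get $f_*\le f(u)$ for every $u\in\Omega$.
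\end{proof}

Case (a) evaluates no point other than $x_0$, the initial design and the greedy points. If $f(x_0)<\min_{\partial\Omega}f$, then $f_*$ is the value at an interior stationary point. If, in addition, there is only one such point, then $f_*$ is the global minimum.

\section{A trust-region implementation}\label{sec:tr}

We now drop the assumption $f\in\HH$ and suppose only that $\nabla f$ is Lipschitz on $\Omega$.

\subsection{The local phase}

The algorithm below follows Algorithm~1 of~\cite{strego}, with a Euclidean ball in place of the annulus. Unlike STREGO, it makes several local steps per iteration, tilts them, and restarts the local GP from the incumbent.

\begin{algo}[Trust-region BO with an exploitative local phase]\label{alg:tr}
Choose $x_0\in\Omega$, $\delta_0>0$, $\alpha>0$, $a\ge1$ and $0<\gamma_2\le\gamma_1<1<\gamma$. Put $\nu=\alpha/(\gamma^2-\gamma_1^2)$, and choose $c_0$ with $\sqrt{c_0}\ge6\tau/(\nu(1-\gamma_1^2))$. At iteration $k$, let $\ell_k=\log(e+1/\delta_k)$ and $m_k=\lceil c_0\delta_k^{-4}\rceil$. An \emph{estimate} is an average of $m_k$ fresh calls.

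\smallskip\noindent\textbf{Step 0.} Compute an estimate $F_k$ at $x_k$. A candidate \emph{passes} if a fresh estimate at it is at most $F_k-\alpha\delta_k^2$.

\smallskip\noindent\textbf{Step 1 (global phase).} Test a candidate in $\Omega$, chosen from the past in any way. If it passes, go to Step 3.

\smallskip\noindent\textbf{Step 2 (local phase).} Condition a new GP on the single record of Step 0. Make $L_k=\lceil\ell_k^{3d+3}\rceil$ exploitation steps on $\Omega\cap\mathbb B(x_k,\delta_k)$, with $m_k$ calls each and tilt radius $e^{-a\ell_k}$. Among these $L_k$ points, test the one with the lowest average.

\smallskip\noindent\textbf{Step 3.} If a candidate passed, make it $x_{k+1}$ and set $\delta_{k+1}=\gamma\delta_k$. Otherwise the iteration is \emph{unsuccessful}. In that case, set $x_{k+1}=x_k$ and choose $\delta_{k+1}\in[\gamma_2\delta_k,\gamma_1\delta_k]$.
\end{algo}

The tilt is at most $\delta_k^a$, and $a$ may be as large as desired. The freedom in Step 3 covers the two contraction factors used in~\cite{strego}.

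\subsection{Convergence analysis}

The first lemma is the Lyapunov argument of~\cite{storm,strego}, specialized to Gaussian noise.

\begin{lemma}\label{lem:radii}
One has $\E\sum_k\delta_k^2<\infty$.
\end{lemma}

\begin{proof}
Let $\Psi_k=f(x_k)-\min_\Omega f+\nu\delta_k^2\ge0$. Let $e_k$ be the sum of the absolute errors of $F_k$ and of the at most two test estimates. By the choice of $\nu$, both outcomes of Step 3 give
\[
\Psi_{k+1}-\Psi_k\le-\nu(1-\gamma_1^2)\delta_k^2+e_k .
\]
The conditional mean of $e_k$ is at most $3\tau\delta_k^2/\sqrt{c_0}\le\frac12\nu(1-\gamma_1^2)\delta_k^2$. Take expectations and sum over $k$.
\end{proof}

The next lemma replaces the density condition.

\begin{lemma}\label{lem:local}
There is $\bar\delta>0$ such that the following holds whenever $\delta_k\le\bar\delta$ and $\mathbb B(x_k,\delta_k)\subseteq\Omega$. Given the past, with probability at least $1-\delta_k^2$, either iteration $k$ is successful or $|\nabla f(x_k)|\le\delta_k\ell_k^C$.
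\end{lemma}

\begin{proof}
Drop the index $k$, write $c=x_k$, and suppose that Step 2 is reached. The precision $w$ is of order $\delta^{-4}$. Outside an event of probability at most $\delta^3$, each average computed in the iteration has error at most $\ell/\sqrt w$. We assume this from now on.

Since $\|\Phi\|=1$, the vector $\Phi(c)$ is orthogonal to the range of $\DD\Phi(c)$. Hence
\[
h=f(c)\,\Phi(c)+\DD\Phi(c)\big(\DD\Phi(c)^*\DD\Phi(c)\big)^{-1}\nabla f(c)
\]
has the same value and gradient as $f$ at $c$, and $\|h\|\le C$. On the ball, $|f-h|\le C\delta^2$ and $|\nabla h-\nabla f(c)|\le C\delta$. Every local record thus satisfies $\sqrt w\,|y-h(x)|\le2\ell$. By~\eqref{eq:error} and $\sum w\,\Phi(x)\otimes\Phi(x)\preceq\Lambda$, throughout the phase we have
\[
\|\mu-h\|_\Lambda\le\|h\|+\Big(\sum w\,(y-h(x))^2\Big)^{1/2}\le\beta:=3\ell\sqrt{L+1}.
\]

Take $M=e^{(a+5)\ell}$, so that~\eqref{eq:range} holds with $B=3\beta$, and $J\le C\ell^{2d+1}$. By Lemma~\ref{lem:gp}, at most $C\ell^{d+1}$ steps violate the last condition of~\eqref{eq:calib}. There are at least $\ell^{d+2}/C$ disjoint blocks, so one of them consists of calibrated steps. Apply Corollary~\ref{cor:block} to every block. Outside a further event of probability at most $L/M\le\delta^3$, some calibrated step, at a point $x$, satisfies
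\begin{equation}\label{eq:tangent}
|P^{1/2}\nabla f(c)|\le\delta\ell^C .
\end{equation}
If $P=I$, we are done.

Otherwise~\eqref{eq:P} holds, with $x=c+\delta n$. Suppose that the iteration is unsuccessful. The point with the lowest average failed its test, so $f(x)\ge f(c)-C\ell\delta^2$. Let $\mu$ be the mean just before the step at $x$. At that time the variance is at most $2/w$ at both $x$ and $c$, so $|\mu-f|\le\delta^2\ell^C$ at both points. In particular, $\mu(c)-\mu(x)\le\delta^2\ell^C$.

On the other hand, $\nabla\mu(x)=\zeta-tn$, with $|\zeta|\le\delta$ and $\|\mu\|\le2\beta$. Taylor's formula gives
\[
\mu(c)-\mu(x)=\delta t+O(\beta\delta^2).
\]
Therefore $0<t\le\delta\ell^C$ and $|f(c)-f(x)|\le\delta^2\ell^C$. The second bound gives $|\langle n,\nabla f(c)\rangle|\le\delta\ell^C$. The first gives $P\succeq\ell^{-C}(I-nn^\top)$, so~\eqref{eq:tangent} bounds the component of $\nabla f(c)$ orthogonal to $n$.
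\end{proof}

\begin{theorem}\label{thm:tr}
Let Assumption~\ref{ass:kernel} hold, and let $\nabla f$ be Lipschitz on $\Omega$. For any global phase, Algorithm~\ref{alg:tr} almost surely has the following properties.
\begin{enumerate}[(a)]
\item The radii tend to zero, and there are infinitely many unsuccessful iterations. All but finitely many of those with $\mathbb B(x_k,\delta_k)\subseteq\Omega$ satisfy $|\nabla f(x_k)|\le\delta_k\ell_k^C$.
\item Every limit point of the unsuccessful iterates that lies in the interior of $\Omega$ is stationary.
\item If $\liminf_k\operatorname{dist}(x_k,\partial\Omega)>0$, then an iterate with $|\nabla f(x_k)|\le\epsilon$ is reached within $\tO(\epsilon^{-2})$ iterations and $\tO(\epsilon^{-6})$ calls, as $\epsilon\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:radii}, $\delta_k\to0$, which requires infinitely many unsuccessful iterations. The expected number of exceptions to Lemma~\ref{lem:local} is at most $\E\sum_k\delta_k^2<\infty$. This proves (a), and (b) follows.

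For (c), take $k_0$ such that the bound in (a) holds at every unsuccessful iteration $k\ge k_0$. For small $\delta<\delta_{k_0}$, let $k_1\ge k_0$ be the first unsuccessful iteration with radius at most $\delta$. All radii from $k_0$ to $k_1$ are at least $\gamma_2\delta$. Since $\sum_k\delta_k^2<\infty$, we get $k_1=O(\delta^{-2})$. Each of these iterations makes $\tO(\delta^{-4})$ calls, and $|\nabla f(x_{k_1})|=\tO(\delta)$. It remains to take $\delta=\epsilon/\log^C(1/\epsilon)$.
\end{proof}

\section{Replication and tilt are both needed}\label{sec:fail}

We now remove each of the two changes in turn.

\begin{proposition}\label{prop:fail}
Let $\Omega=[-1,1]^d$ and $\mathsf k(x,x')=e^{-|x-x'|^2/2}$, and fix an integer $\bar m\ge1$. There are a nondegenerate $f\in\HH$ and an initial design with the following property. Run Algorithm~\ref{alg:main} with an empty global phase and one of these modifications:
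\begin{enumerate}[(a)]
\item $\rho_0=0$;
\item $m=\bar m$ at every step, with $\rho_0>0$ sufficiently small.
\end{enumerate}
In either case, with probability at least $0.8$, the values $f(X_t)$ stay at a fixed positive distance from every critical value.
\end{proposition}

\begin{proof}
Let $w=\bar m/\tau^2$. For a standard normal $\xi$, we have $\E|1-c\xi|^{1/2}=1-c^2/8+o(c^2)$ as $c\to0$. Fix $c>0$ for which this mean is below $1$, and put $\Gamma=\sqrt w/c$. Let $f$ be the multiple of $\mathsf k(\cdot,(\frac14,0,\dots,0))$ with $f(0)=-\Gamma$. This function is nondegenerate, and $f(0)$ lies strictly between its minimum and all its other critical values. It suffices to keep the iterates in a small neighborhood of $0$. The initial design consists of $n_0$ records of precision $w$ at $0$, with $n_0$ large.

(a) While all data lie at $0$, the mean $\mu$ is a positive multiple of $\bar y\,\Phi(0)$, where $\bar y$ is the average of all calls. Its unique minimizer is $0$ as long as $\bar y<0$. For large $n_0$, this holds forever with probability at least $0.9$.

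(b) Fix a small $\eta>0$. The constants in $O(\eta)$ below do not depend on $\eta$, $n_0$ or $\rho_0$. Give the initial records the indices $-n_0<j\le0$ and the steps the indices $j\ge1$. Write $y_j=f(x_j)+\xi_j/\sqrt w$. By the strong law of large numbers, we can choose $n_0\ge1/\eta$ so that, with probability at least $0.9$,
\begin{equation}\label{eq:lln}
\Big|\sum_{l\le j}\xi_l\Big|\le\eta(n_0+j),\qquad \sum_{l\le j}|\xi_l|\le2(n_0+j)\qquad\text{for all }j\ge0 .
\end{equation}
Let $\rho_0\le\eta$. The tilts satisfy $|\zeta_j|\le C\rho_0(j+1)^{-8}$, where $\zeta_0=0$. Put
\[
s_j=x_j-x_{j-1},\qquad \Delta_j=\sum_{l=1}^j(n_0+l)|s_l|,\qquad g_j=\tfrac12\nabla\sigma_j^2(x_j),
\]
and note that $g_0=0$.

Suppose that~\eqref{eq:lln} holds and that $\Delta_j\le\eta$. Then $|x_j|\le\eta$ and $\sum_{l\le j}(1+|\xi_l|)|x_l-x_j|\le3\eta$. With $n=n_0+j$ and $v=\Phi(x_j)$, it follows that
\[
\Lambda_j=I+nw\,v\otimes v+O(\eta),\qquad \Lambda_j\mu_j=nw\,(-\Gamma+O(\eta))\,v+O(\eta).
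\]
The first relation also gives $(1+nw)\Lambda_j^{-1}v=v+O(\eta)$. Therefore
\[
\mu_j=-\Gamma\,\Phi(0)+O(\eta),\qquad \Lambda_j^{-1}=I-\Phi(0)\otimes\Phi(0)+O(\eta).
\]
Hence $x_{j+1}=O(\eta)$. On the segment $[x_j,x_{j+1}]$, we have $\nabla^2\mu_j=\Gamma I+O(\eta)$ and $\frac12\nabla^2\sigma_j^2=I+O(\eta)$. For $j\ge1$, the same estimates at $j-1$ give $r_j=\xi_j/\sqrt w+O(\eta)$.

By~\eqref{eq:update}, $\nabla\mu_j(x_j)=\zeta_j+wr_jg_j$, where the last term is absent for $j=0$. Also $\nabla\mu_j(x_{j+1})=\zeta_{j+1}$. Thus
\[
s_{j+1}=\big(\Gamma^{-1}I+O(\eta)\big)(\zeta_{j+1}-\zeta_j-wr_jg_j),\qquad g_{j+1}=\frac{g_j+(I+O(\eta))\,s_{j+1}}{1+w\sigma_j^2(x_{j+1})}.
\]
With $a_j=|1-c\xi_j|+C\eta(1+|\xi_j|)$, we obtain
\begin{equation}\label{eq:rec}
|g_{j+1}|\le a_j|g_j|+\frac{C\rho_0}{(j+1)^8},\qquad |s_{j+1}|\le C(1+|\xi_j|)\,|g_j|+\frac{C\rho_0}{(j+1)^8}.
\end{equation}

For $\eta$ small, $\E a_j^{1/2}$ is a constant below $1$. Define scalars $\bar g_j$ and $\bar s_j$ for all $j$ by equality in~\eqref{eq:rec}, starting from $\bar g_0=0$. The variable $\bar g_j$ is independent of $\xi_j$, and the square root is subadditive. Hence $\E\bar g_j^{1/2}$ and $\E\bar s_j^{1/2}$ are $O(\rho_0^{1/2}j^{-4})$. The sum $\bar\Delta=\sum_{j\ge1}(n_0+j)\bar s_j$ therefore satisfies $\E\bar\Delta^{1/2}\to0$ as $\rho_0\to0$.

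For small $\rho_0$, both~\eqref{eq:lln} and $\bar\Delta\le\eta$ hold with probability at least $0.8$. On this event, induction on $j$ gives $\Delta_j\le\bar\Delta\le\eta$. Thus $|x_j|\le\eta$ for all $j$.
\end{proof}

\section{Conclusion}\label{sec:concl}

Our question was whether the minimization of a GP posterior mean can learn the gradient by itself. For the RBF kernel in fixed dimension, it can, once evaluations are increasingly replicated and a tiny tilt is added. An uncertain gradient makes the greedy dynamics unstable, and the resulting motion supplies the missing information. For nondegenerate objectives in $\HH$, polylogarithmically many exploratory calls then suffice to select the right basin, and exploitation provides the rate $\sqrt T$.

The results have limits. The exponents of the logarithms are of order $d^2$, so the bounds say nothing about small budgets in high dimension. The hyperparameters are fixed and the noise is Gaussian. Without a global phase, we do not exclude saddle points, or boundary points whose multipliers have the wrong sign. Theorem~\ref{thm:tr} also needs a Lipschitz gradient, whereas~\cite{strego} allows nonsmooth objectives.

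Two extensions seem most useful. The first is a bound that is polynomial in $d$, which would require a sharper count than B\'ezout's and a sharper form of Lemma~\ref{lem:forward}. The second is the case of Mat\'ern kernels, for which the polynomial approximation in Lemma~\ref{lem:backward} converges too slowly.

\end{document}
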